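\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Var{\mathop{\mathbf{Var}}}
\def\KL{\mathrm{KL}}
\def\dd{\,\mathrm{d}}
\def\ind#1{\chi_{\{#1\}}}
\def\Ke{\mathscr{K}_\varepsilon}
\def\Proof{\medskip\noindent{\it Proof.} }

\begin{document}
\title{Poisson Versus Self-Exciting with Unknown Intensity: Limits of Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process of unknown constant intensity is tested on $[0,T]$ against
stationary linear self-exciting processes with a given mean rate, branching
ratio $\rho\in(0,1)$ and an arbitrary nonnegative kernel supported in $[0,N]$.
We show that the maximin power exceeds the level if and only if $N<T$. For
$1/T\ll N\ll T$ and $\rho$ bounded away from one, we find its exact
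asymptotics, which depend only on $\rho\sqrt{T/N}$. Under the same restriction
on $\rho$, if $N$ is unknown in $[1,T/M]$, where $M\to\infty$ and
$M\le\sqrt T$, the detection boundary is $\rho=\sqrt{2(N/T)\ln\ln(T/N)}$. We
find the limit power at this boundary as well. Both limits are attained by
tests of exact size based on the number of close pairs of events.
\end{abstract}

\section{Introduction}

The first model to be tried on a record of events $t_1<t_2<\ldots$ is usually
the homogeneous Poisson process. A natural competitor is the stationary
self-exciting process of Hawkes (1971), whose intensity is
\begin{equation}\label{int}
S+\sum_{t_i<t}g(t-t_i),\qquad g\ge0,\qquad \rho=\int_0^\infty g(t)\dd t<1 .
\end{equation}
We call $\rho$ the {\sl branching ratio}, and we say that the process has
{\sl memory} $N$ if the kernel $g$ vanishes outside $[0,N]$. Below, $\Phi$ is
the standard normal distribution function, $\varepsilon\in(0,1)$ is the level
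and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

Dachian and Kutoyants (2006) studied this testing problem when $S=S_*$ is
known. Their nonparametric alternatives are $g=u/\sqrt T$, where $u\ge0$ is
bounded, has integral $r$ and is supported in $[0,N]$. The test based on the
total number of events has limit power $\Phi(r\sqrt{S_*}-z_\varepsilon)$, and it
is maximin when first $T\to\infty$ and then $N\to\infty$. Thus a branching ratio
of order $T^{-1/2}$ is detected with a power which does not depend on the
memory, by a test which does not use the memory.

We ask how much of this can be kept when the level must hold for every Poisson
intensity. The mean rate of the alternative is fixed, and the kernels need not
be bounded, smooth or monotone. There are three answers.

\begin{itemize}
\item If $N\ge T$, no test has maximin power above its level, however close
$\rho$ is to one and however large the mean rate is. The reason is that the
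process with rectangular kernel, seen through a window of length $N$, is
{\sl exactly} a mixture of homogeneous Poisson processes. For every $N<T$ the
maximin power is above the level (Theorem~1).
\item If $1/T\ll N\ll T$ and $\rho$ stays away from one, the maximin power is
$\Phi(\rho\sqrt{T/N}-z_\varepsilon)+o(1)$ (Theorem~2). For the alternatives of
Dachian and Kutoyants this is $\Phi(r/\sqrt N-z_\varepsilon)$, so their
iterated limit reduces to $\varepsilon$.
\item Let $N$ be unknown in $[1,T/M]$, where $M\to\infty$ and $M\le\sqrt T$, and
let $\rho$ stay away from one. Against the alternatives with
$\rho\sqrt{T/N}\ge\sqrt{2\ln\ln(T/N)}+x$, the maximin power tends to
$\varepsilon+(1-\varepsilon)\Phi(x)$ (Theorem~3).
\end{itemize}

Locally optimal tests of the Poisson hypothesis go back to Davies (1977). Tests
within, or of, parametric self-exciting models with unknown baseline were
developed by Lotz (2024) and Kling and Vetter (2024). The closest minimax result
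is that of Herrera-Mar\'{\i}n (2026), who finds the rate of {\sl estimation} of
$\rho$ for completely monotone kernels. His lower bound exchanges slow
excitation for baseline at a fixed mean rate, as ours do, and his estimator with
blocks of length $N$ has stochastic error of order $\sqrt{N/T}$. We have not
found in the literature the threshold $N=T$ or either of the two power
functions above.

The confusion between contagion and a random rate was discussed by Feller
(1943). Petrillo (2026) proves that a stationary process \eqref{int} with a
nonzero continuous kernel is a Cox process only for exponential kernels. He also
notes that a constant kernel started from an empty history gives a Cox process
with exponentially growing rate. These random rates vary in time, so they do not
prevent testing homogeneity. In our example the random rate is constant over the
window.

The number of close pairs is a classical test statistic (see Baddeley, Rubak and
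M{\o}ller (2011)). In Gaussian models, an iterated logarithm as the price of
adaptation was found by Spokoiny (1996). We take the idea of scale-dependent
thresholds from D\"umbgen and Spokoiny (2001), and the truncated second moment
method from Ingster and Suslina (2003).

\section{Preliminaries}

Fix $\mu>0$ and put $S=\mu(1-\rho)$. There is exactly one stationary law with
intensity \eqref{int} and finite mean rate (Br\'emaud and Massouli\'e (1996),
Theorem~1), and this rate is $\mu$. We denote its restriction to $[0,T]$ by
$\Pb_{\mu,g}$. The events before time $0$ are not observed. The Poisson law of
intensity $\nu$ is $\Pb_\nu$. We write $X(I)$ for the number of events in a set
$I$, and $X_t=X[0,t]$, $G(N)=\int_0^Ng$.

Let $\Ke$ be the class of randomized tests $\phi$ with
$\Ex_\nu\phi\le\varepsilon$ for all $\nu>0$. Let $\mathscr G_{\rho,N}$ be the
set of measurable $g\ge0$ with integral $\rho$ and support in $[0,N]$. It
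contains the {\sl rectangular kernel} $g_{\rho,N}=(\rho/N)\ind{0\le t\le N}$.

\medskip\noindent{\bf Definition 1.} The {\sl maximin power} is
$$
B_T(\rho,N)=\sup_{\phi\in\Ke}\ \inf_{g\in\mathscr G_{\rho,N}}\Ex_{\mu,g}\,\phi .
$$

Throughout, $\rho\le\bar\rho<1$, and $C$ denotes constants depending only on
$\mu$ and $\bar\rho$. When $\rho$ is fixed we take $\bar\rho=\rho$.

By Hawkes and Oakes (1974), the process is the union of the clusters $c$ of a
Poisson process $\Pi$, whose intensity measure we denote by $m$. The roots of
the clusters arrive at rate $S$, and an event at $s$ has children according to a
Poisson process of intensity $g(\cdot-s)$. Let $Z$ be distributed as the size
$|c|$ of a cluster. Translation invariance gives, for $\varphi,f\ge0$,
\begin{equation}\label{camp}
\int\varphi(|c|)\sum_{s\in c}f(s)\;m({\rm d}c)=S\;\Ex[Z\varphi(Z)]\int f .
\end{equation}
We have $\Pb\{Z=n\}=e^{-\rho}(\rho e^{-\rho})^{n-1}n^{n-1}/n!$. For $n\ge2$ this
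is at most $C\rho$ times its value at $\bar\rho$. Hence
\begin{equation}\label{mom}
\Ex Z^k\le C,\qquad \Ex[Z^k(Z-1)]\le C\rho,\qquad k\le4 .
\end{equation}
The $k$-th cumulant of $\sum f(t_i)$ is $\int(\sum_{s\in c}f(s))^k\dd m$, and
by H\"older's inequality
\begin{equation}\label{lin}
\int\Big|\sum_{s\in c}f(s)\Big|^k\dd m\le C\int|f|^k,\qquad k\le4 .
\end{equation}
In particular $\Var X_T\le CT$.

The covariance density of the process is $\mu\gamma(t-s)$ off the diagonal. The
function $\gamma$ is even and nonnegative, $\int\gamma\le(1-\rho)^{-2}$, and
(Hawkes (1971))
\begin{equation}\label{wh}
\gamma(t)=g(t)+\int_0^\infty g(u)\,\gamma(t-u)\dd u\qquad\text{for almost all }t>0 .
\end{equation}

If two laws $\Pb,\Pb'$ on $[0,T]$ have positive intensities $\lambda,\lambda'$
with respect to the observed history, the likelihood ratio formula (Liptser and
Shiryaev (2001), Chapter~19) gives
\begin{equation}\label{kl}
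\KL(\Pb\|\Pb')=\Ex\int_0^T\Big(\lambda\ln\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)\dd t
\le\Ex\int_0^T\frac{(\lambda-\lambda')^2}{\lambda'}\dd t .
\end{equation}
By Pinsker's inequality, the total variation distance is at most $\sqrt{\KL/2}$.

Finally, for a bounded symmetric function $\psi$ vanishing outside $[0,T]^2$,
put
$$
U(\psi)=\sum_{i\ne j}\psi(t_i,t_j)-2\mu\sum_i\int\psi(t_i,t)\dd t+\mu^2\iint\psi,
\qquad \Psi_0(c)=\sum_{s\ne t\in c}\psi(s,t).
$$

\begin{lemma}\label{Lq}
Under $\Pb_{\mu,g}$ we have $\Ex U(\psi)=\int\Psi_0\dd m$ and
$$
|\Ex U(\psi)|\le C\rho T\|\psi\|_\infty,\qquad
\Var U(\psi)\le C\big(\|\psi\|_2^2+\rho T\|\psi\|_\infty^2\big).
$$
Suppose also that $\int\psi(s,t)\dd t=0$ for all $s$, and let $U^0$ be the sum of
$\psi$ over the ordered pairs of distinct roots. Then $\Ex U^0=0$ and
$$
\Var\big(U(\psi)-U^0\big)\le C\rho\big(\|\psi\|_2^2+T\|\psi\|_\infty^2\big).
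$$
\end{lemma}

\Proof Let $\Psi(c,c')=\sum_{s\in c,\,t\in c'}\psi(s,t)$. Separating the pairs
which lie in one cluster, we get
$$
U(\psi)=I_2(\Psi)+\sum_{c\in\Pi}\Psi_0(c).
$$
Here $I_2$ is the compensated double integral with respect to $\Pi$. It has mean
zero and variance $2\iint\Psi^2\dd m\dd m$ (Last and Penrose (2017),
Chapter~12). Since $\Psi^2\le|c||c'|\sum\psi(s,t)^2$, this variance is at most
$2(S\,\Ex Z^2)^2\|\psi\|_2^2$ by \eqref{camp}.

The second term has mean $\int\Psi_0\dd m$ and variance $\int\Psi_0^2\dd m$.
From $|\Psi_0(c)|\le\|\psi\|_\infty(|c|-1)\,|c\cap[0,T]|$, \eqref{camp} and
\eqref{mom}, we obtain $\int|\Psi_0|^k\dd m\le C\rho T\|\psi\|_\infty^k$ for
$k=1,2$.

Under the additional assumption, $U^0$ is the integral $I_2$ of the term of
$\Psi$ given by the two roots. The sum of the other $|c||c'|-1$ terms has
squared norm at most
$S^2[(\Ex Z^2)^2-(\Ex Z)^2]\,\|\psi\|_2^2\le C\rho\|\psi\|_2^2$. This proves the
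lemma.

\section{Alternative with long memory}

We first take $\rho$ and $N$ as given and test
\begin{align*}
\mathscr H_0&:\quad\text{Poisson process of some intensity }\nu>0,\\
\mathscr H_1&:\quad\Pb_{\mu,g},\quad g\in\mathscr G_{\rho,N}.
\end{align*}

\begin{theorem}\label{T1}
Let $\mu,T,N>0$ and $0<\rho<1$.
\begin{enumerate}
\item[(i)] For every $\phi\in\Ke$,
$$
\Ex_{\mu,g_{\rho,N}}\,\phi\le\varepsilon+\frac{\rho\,(T-N)_+}{2N}.
$$
In particular $B_T(\rho,N)=\varepsilon$ if $N\ge T$.
\item[(ii)] If $N<T$, then $B_T(\rho,N)>\varepsilon$.
\item[(iii)] For fixed $\mu$, $\rho$ and $\kappa\in(0,1)$,
$$
\varepsilon<\liminf_{T\to\infty}B_T(\rho,\kappa T)\le
\limsup_{T\to\infty}B_T(\rho,\kappa T)<1 .
$$
\end{enumerate}
\end{theorem}

\Proof Put $\alpha=\rho/N$, $b=N(1-\rho)/\rho$ and $a=\mu b$, so that
$$
S+\alpha n=\frac{a+n}{b+N}.
$$
The example behind the theorem is the following.

\begin{lemma}\label{Lw}
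On any interval of length $N$, the stationary process with kernel $g_{\rho,N}$
has the law of a Poisson process whose constant intensity $\Lambda$ is drawn from
the gamma law with shape $a$ and rate $b$.
\end{lemma}

\Proof We use a balance argument of the kind which gives insensitivity in
queueing theory (Kelly (1979)). For a related negative binomial law of a
self-exciting queue, see Daw and Pender (2022).

The density of the mixture at an ordered configuration of $n$ events is
$\pi_n=\Ex[\Lambda^ne^{-\Lambda N}]$. It satisfies
$\pi_{n+1}=(S+\alpha n)\pi_n$. Draw the events in $(0,N]$ from the mixture, and
continue up to time $N+t$, $t\le N$, with intensity \eqref{int}. Let
$n(u)=X(u,u+N]$. This function jumps up when an event enters the window and down
when one leaves it. The density of the whole trajectory is
$$
\pi_{n(0)}\prod_{\text{entries }u}\big(S+\alpha n(u-)\big)\,
\exp\Big\{-\int_0^t\big(S+\alpha n(u)\big)\dd u\Big\}.
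$$
An entry multiplies $\pi_{n(\cdot)}$ by $S+\alpha n(u-)$, and an exit divides it
by $S+\alpha n(u)$. So the density is also equal to
$$
\pi_{n(t)}\prod_{\text{exits }u}\big(S+\alpha n(u)\big)\,
\exp\Big\{-\int_0^t\big(S+\alpha n(u)\big)\dd u\Big\}.
$$
Fix the events in $(t,N+t]$. The factor after $\pi_{n(t)}$ is the density of the
events in $(0,t]$ generated backwards in time with intensity $S+\alpha n(u)$.
This intensity grows at most linearly in the number of events. So there is no
explosion, and the factor integrates to one.

Hence the events in $(t,N+t]$ again follow the mixture. The mixture is therefore
invariant for the Markov process of windows, and it generates a stationary
process with intensity \eqref{int} and finite mean rate. Uniqueness gives the
lemma.

\medskip
{\sl Upper bounds on the power.} Let $\bar\Pb$ be the same mixture of Poisson
laws on $[0,T]$. Then $\bar\Ex\phi\le\varepsilon$ for $\phi\in\Ke$. If $T\le N$,
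Lemma~\ref{Lw} gives $\Pb_{\mu,g_{\rho,N}}=\bar\Pb$. If $T>N$, the two laws agree
on $[0,N]$, and for $t>N$ their intensities are respectively
$$
\lambda_t=\frac{a+X[t-N,t)}{b+N},\qquad \bar\lambda_t=\frac{a+X[0,t)}{b+t}.
$$
Thus $(b+t)(\bar\lambda_t-\lambda_t)=X[0,t-N)-(t-N)\lambda_t$.

Under $\bar\Pb$ and given $X[t-N,t)$, the variable $\Lambda$ has mean
$\lambda_t$ and variance $\lambda_t/(b+N)$. So $X[0,t-N)$ has conditional mean
$(t-N)\lambda_t$ and conditional variance $(t-N)\lambda_t(b+t)/(b+N)$. By
\eqref{kl},
$$
\KL\big(\bar\Pb\,\|\,\Pb_{\mu,g_{\rho,N}}\big)\le
\int_N^T\frac{t-N}{(b+t)(b+N)}\dd t\le\frac{\theta^2}2,\qquad
\theta=\frac{\rho(T-N)}N .
$$
Pinsker's inequality gives (i). If $\beta$ is the power of $\phi$ at
$g_{\rho,N}$, the data processing inequality also gives
$$
(1-\varepsilon)\ln\frac1{1-\beta}-\ln2\le\frac{\theta^2}2 .
$$
This proves the last inequality in (iii).

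\medskip
{\sl Proof of (ii).} Let $t_1$ be the first observed event and put
$$
W_t=\ind{X_{t-}=1}\Big(\ind{t_1\ge t-N}-\frac Nt\Big),\qquad
Y=\int_N^TW_t\,[{\rm d}X_t-S\dd t].
$$
At most one event contributes to $Y$, so $|Y|\le1+ST$. Under $\Pb_\nu$ and given
$X_{t-}=1$, the time $t_1$ is uniform on $[0,t]$. Hence $\Ex_\nu W_t=0$ and
$\Ex_\nu Y=0$.

Under $\Pb_{\mu,g}$, for $t>N$ and $X_{t-}=1$, the intensity is $S+g(t-t_1)$.
Clusters of size one arrive at rate $Se^{-\rho}$. The probability that no cluster
meets $[0,t)$ is at least $e^{-\mu T}$. By Mecke's formula,
\begin{align*}
\Ex_{\mu,g}Y&=\int_N^T\Big(1-\frac Nt\Big)\Ex_{\mu,g}\big[\ind{X_{t-}=1}\,g(t-t_1)\big]\dd t\\
&\ge S\rho\,e^{-\rho-\mu T}\int_N^T\Big(1-\frac Nt\Big)\dd t .
\end{align*}
This bound is positive and does not depend on $g$. The test
$\varepsilon+\min(\varepsilon,1-\varepsilon)\,Y/(1+ST)$ proves (ii).

\medskip
{\sl The first inequality in (iii).} The gain just obtained vanishes as
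$T\to\infty$, so another test is needed. Let $N=\kappa T$, $\ell=(T-N)/2$,
$V=N+\ell$, and for $0\le v\le V$ put
$$
D_v=X[0,\ell)-X[v,v+\ell),\qquad
F(v)=\int\gamma(s)\Big(1-\frac{|s-v|}\ell\Big)_+\dd s .
$$
Then $\Var D_v=2\mu\ell\,\sigma_v^2$, where
$$
\sigma_v^2=\omega_v+F(0)-F(v),\qquad \omega_v=\min(v/\ell,1).
$$

We show that $F$ cannot be nearly constant. Let $F^*$ be its maximum on $[0,V]$.
Since $g=0$ on $(N,T]$, equation \eqref{wh} gives
$$
F(V)=\int_0^Ng(u)F(V-u)\dd u\le\rho F^* .
$$
Since $\gamma\ge g$, we also have
$F^*\ge V^{-1}\int_0^VF\ge\rho\ell/(2V)\ge\rho(1-\kappa)/4$. Therefore
$$
\max_{0\le v\le V}|F(v)-F(0)|\ge\rho(1-\rho)(1-\kappa)/8 .
$$
The function $F$ is bounded by $C$ and has Lipschitz constant at most $C/\ell$.
So there is $\delta>0$, not depending on $T$ or $g$, such that
\begin{equation}\label{gap}
\frac1V\int_0^V\big(e^{-\sigma_v^2/2}-e^{-\omega_v/2}\big)^2\dd v\ge\delta .
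\end{equation}

Put $\hat D_v=D_v\sqrt{T/(2\ell X_T)}$, with $\hat D_v=0$ if $X_T=0$, and
$$
\Xi=\frac1V\int_0^V\Big[\cos(\sqrt2\hat D_v)-2e^{-\omega_v/2}\cos\hat D_v+e^{-\omega_v}\Big]\dd v .
$$
By \eqref{lin} with $k=3$, the characteristic function of $D_v/\sqrt{2\mu\ell}$
at a fixed $y$ is $\exp\{-y^2\sigma_v^2/2+O(T^{-1/2})\}$, uniformly in $v$ and
$g$. Also $X_T/(\mu T)\to1$ in probability, uniformly in $g$. Hence
$\Ex_{\mu,g}\Xi$ equals the left side of \eqref{gap} up to a uniform $o(1)$.

The number $e_n=\Ex_\nu[\Xi\mid X_T=n]$ depends only on $n$ and $\kappa$. Under
this conditioning the events are independent and uniform, and
$\hat D_v\Rightarrow\mathcal N(0,\omega_v)$ as $n\to\infty$ with $v/T$ fixed. So
$e_n\to0$. As $|\Xi|\le4$, the function
$\varepsilon+\min(\varepsilon,1-\varepsilon)(\Xi-e_{X_T})/8$ is a test of exact
size $\varepsilon$. Its power is at least
$\varepsilon+\min(\varepsilon,1-\varepsilon)\delta/8-o(1)$, uniformly in $g$.
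The theorem is proved.

\medskip\noindent{\it Remark 1.} Consider any lower confidence bound for $\rho$
with coverage $1-\varepsilon$ under all Poisson processes. By (i), it is positive
with probability at most $\varepsilon$ when the true kernel is $g_{0.99,T}$,
although $99\%$ of the events of that process are triggered by earlier ones.

\section{Alternative with known short memory}

We keep the same hypotheses and let $N=N_T$ be small with respect to $T$. Put
$p=2N/T\le1/2$ and
$$
\psi_N(s,t)=\ind{\min(|s-t|,\,T-|s-t|)\le N}-p,\qquad s,t\in[0,T].
$$
Thus distances are measured on a circle of length $T$, and
$\int\psi_N(s,t)\dd t=0$. Introduce
$$
Q_N=\sum_{i<j}\psi_N(t_i,t_j),\qquad s_N(n)^2=\binom n2p(1-p).
$$
Under $\mathscr H_0$ the law of $Q_N$ given $X_T$ does not depend on $\nu$. Let
$\hat\phi_T$ reject for large $Q_N$, with threshold and randomization chosen so
that the conditional size is $\varepsilon$. Then $\hat\phi_T\in\Ke$, and the test
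uses neither $\mu$ nor $\rho$.

\begin{theorem}\label{T2}
Fix $\mu>0$ and $\bar\rho<1$. Let $T\to\infty$, $N/T\to0$ and $NT\to\infty$.
Then, uniformly in $0<\rho\le\bar\rho$,
$$
B_T(\rho,N)=\Phi\big(\rho\sqrt{T/N}-z_\varepsilon\big)+o(1)
=\inf_{g\in\mathscr G_{\rho,N}}\Ex_{\mu,g}\,\hat\phi_T+o(1).
$$
\end{theorem}

\Proof We need three lemmas. They are stated in a form which also serves
Section~5.

\begin{lemma}\label{Lb}
There is an absolute constant $C_0$ such that for $n\ge2$ and $p\le1/2$
$$
\sup_x\big|\Pb_\nu\{Q_N\le x\,s_N(n)\mid X_T=n\}-\Phi(x)\big|
\le C_0\Big(p+\frac1n+\frac1{n^2p}\Big)^{1/5}.
$$
\end{lemma}

\Proof Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $[0,T]$. As in Hall
(1984), write $Q_N$ as the sum of the martingale differences
$Y_j=\sum_{i<j}\psi_N(\xi_i,\xi_j)$. Let $V_n$ be the sum of their conditional
variances and $s^2=s_N(n)^2=\Ex V_n$. By the theorem of Heyde and Brown (1970),
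the supremum is at most an absolute constant times
$$
\Big[s^{-4}\Big(\sum_j\Ex Y_j^4+\Ex(V_n-s^2)^2\Big)\Big]^{1/5}.
$$
Given $\xi_j$, the variable $Y_j$ is a centered binomial, so
$\Ex Y_j^4\le np+3n^2p^2$. With
$\tilde\psi(u,v)=\Ex\,\psi_N(u,\xi_1)\psi_N(v,\xi_1)$ we have
$$
V_n-s^2=2\sum_{i<k}(n-k)\,\tilde\psi(\xi_i,\xi_k).
$$
By rotation invariance these terms are centered and pairwise independent. The
variable $\tilde\psi(\xi_1,\xi_2)+p^2$ lies in $[0,p]$ and is nonzero with
probability at most $2p$. Hence $\Ex(V_n-s^2)^2\le4n^4p^3$. Since
$s^2\ge n^2p/8$, the lemma follows.

\begin{lemma}\label{La}
Let $N/T\to0$, $NT\to\infty$ and $\Delta_N=Q_N/(\mu\sqrt{NT})$. For any kernels
$g=g_T$ with $\rho\le\bar\rho$, we have under $\Pb_{\mu,g}$
$$
\Ex\Delta_N\ge\sqrt{T/N}\;G(N)-C\sqrt{N/T},\qquad \Var\Delta_N\le C(1+\rho/N).
$$
If $\rho(1+1/N)\to0$, then $\Delta_N-\Ex\Delta_N\Rightarrow\mathcal N(0,1)$.
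\end{lemma}

\Proof We have $Q_N=U(\psi_N)/2$, $\|\psi_N\|_2^2\le2NT$ and
$\|\psi_N\|_\infty\le1$. Lemma~\ref{Lq} gives the bound on the variance. For the
mean, keep among the close pairs of a cluster only those formed by a parent and
its child. This gives
\begin{align*}
\Ex Q_N&\ge\mu\int_0^N(T-u)g(u)\dd u-\frac p2\,ST\,\Ex[Z(Z-1)]\\
&\ge\mu T\,G(N)-CN .
\end{align*}

If $\rho(1+1/N)\to0$, Lemma~\ref{Lq} shows that $\Delta_N-\Ex\Delta_N$ differs by
$o_P(1)$ from the statistic $\Delta_N$ computed on the roots alone. The roots form
a Poisson process of intensity $S\to\mu$, so Lemma~\ref{Lb} gives the normal
limit.

\medskip
The third lemma compares rectangular alternatives with independent Gaussian
shifts. Given $r=r_T>0$ and $N_1<\cdots<N_J$, put $\rho_j=r\sqrt{N_j/T}$. Let
$\Pb^{(j)}$ be the law with mean rate $\mu$ and kernel $g_{\rho_j,N_j}$. We
consider two cases.
\begin{itemize}
\item[(A)] $J=1$, $N_1/T\to0$, $N_1T\to\infty$, and $r$ is bounded.
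\item[(B)] $J=\lfloor\ln T/(16\ln\ln T)\rfloor$, $N_j=T^{1/4}(\ln T)^{4j}$ and
$r^2=O(\ln\ln T)$. Here $N_J\le\sqrt T$.
\end{itemize}

\begin{lemma}\label{Lc}
In both cases there are numbers $w>0$ with $w^2=r^2+o(1)$ and, on an extension of
the probability space of $\Pb_\mu$, positive variables $L_1,\ldots,L_J$ of mean
one such that
\begin{gather}
\Ex^{(j)}\phi\le\Ex[\phi L_j]+o(1),\label{dom}\\
\Ex[L_j^yL_k^z]=\exp\Big\{\frac{w^2}2\big[y(y-1)+z(z-1)\big]+o(1)\Big\}.\label{mgf}
\end{gather}
These relations are uniform in the test $\phi$, in $j\ne k$ and in
$y,z\in[-1,3/2]$. In case (A), relation \eqref{mgf} is read with $z=0$.
\end{lemma}

\Proof In both cases $\rho_J\to0$. Put
$$
h_j(t)=\frac{r}{\mu\sqrt{TN_j}}\,\big(X[t-N_j,t)-\mu N_j\big)\,\ind{t>N_j}.
$$
For large $T$ we have $h_j\ge-\rho_j\ge-1/2$. Let $\tilde\Pb^{(j)}$ be the law
with intensity $\mu(1+h_j)$. After time $N_j$ this is the intensity of
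$\Pb^{(j)}$. On $[0,N_j]$ the law $\tilde\Pb^{(j)}$ is Poisson, while $\Pb^{(j)}$
is the mixture of Lemma~\ref{Lw}. By convexity and \eqref{kl},
\begin{equation}\label{tv}
\KL\big(\Pb^{(j)}\|\tilde\Pb^{(j)}\big)\le\frac{N_j\Var\Lambda}\mu
=\frac{\rho_j}{1-\rho_j}\longrightarrow0 .
\end{equation}

\medskip
{\sl A stopping time.} Define the continuous processes
$$
A_{jk}(t)=\mu\int_0^th_jh_k\dd u,\qquad R(t)=\mu\sum_j\int_0^t|h_j|^3\dd u .
$$
For $\eta=\eta_T\to0$ chosen below, put $w^2=r^2+\eta$. Let $\tau$ be the first
time when some $A_{jj}$ reaches $w^2$, or some $|A_{jk}|$ with $j\ne k$ reaches
$\eta$, or $R$ reaches $\eta$. If there is no such time, $\tau=T$. We claim that
\begin{equation}\label{stop}
\max_i\Pb^{(i)}\{\tau<T\}\longrightarrow0 .
\end{equation}

For $j\le k$, the variable $A_{jk}(t)$ is the double integral of a symmetric
function $K$ with respect to ${\rm d}X_s-\mu\dd s$, diagonal included. This
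function is bounded by $r^2/(\mu T)$ and vanishes when its arguments differ by
more than $N_k$. So $A_{jk}(t)=U(K)+\sum_lK(t_l,t_l)$, and under every
$\Pb^{(i)}$ the last sum has mean
$$
a_{jk}(t)=r^2\sqrt{N_j/N_k}\;(t-N_k)_+/T .
$$
Lemma~\ref{Lq} and \eqref{lin} give
\begin{equation}\label{br}
\Ex^{(i)}\big(A_{jk}(t)-a_{jk}(t)\big)^2\le Cr^4\Big(\rho_J^2+\frac{N_J+1}T\Big).
\end{equation}
By \eqref{lin} with $k=2,4$ and the Cauchy--Schwarz inequality, the centered count
in an interval of length $N$ has third absolute moment at most $C(N+N^{3/2})$.
Hence
\begin{equation}\label{th}
\Ex^{(i)}R(T)\le CJr^3\big(T^{-1/2}+(N_1T)^{-1/2}\big).
\end{equation}

In case (A) both bounds tend to zero, and $A_{11}$ and $R$ are nondecreasing. So
\eqref{stop} holds if $\eta\to0$ slowly enough.

In case (B) both bounds are $O(T^{-1/3})$. Take $\eta=1/\ln T$ and divide $[0,T]$
into $\lceil\ln^2T\rceil$ equal steps. With probability tending to one, uniformly
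in $i$, we have $R(T)<\eta$ and $|A_{jk}-a_{jk}|\le\eta/8$ for all $j\le k$ at all
grid points. On this event $A_{jj}(T)<w^2$, and each $A_{jj}$ grows by at most
$r^2/\ln^2T+\eta/4$ in one step. Since $2|h_jh_k|\le h_j^2+h_k^2$, we get for
$j\ne k$ and large $T$
$$
\sup_t|A_{jk}(t)|\le\frac{2r^2}{\ln^2T}+\frac{3\eta}8<\eta .
$$
This proves \eqref{stop}.

\medskip
{\sl The variables $L_j$.} For a predictable $H>-1$ write
$$
\mathcal E(H)=\exp\Big\{\int_0^\tau\ln(1+H)\dd X-\mu\int_0^\tau H\dd t\Big\}.
$$
If $\int_0^\tau|H|\dd t$ is bounded by a constant, this is the likelihood ratio of
a nonexplosive point process, and $\Ex_\mu\mathcal E(H)=1$. The bound
$R(\tau)\le\eta$ ensures this for each $H$ used below.

Let $\zeta_1,\ldots,\zeta_J$ be independent standard normal variables, independent
of $X$. Put
$$
v_j=w^2-A_{jj}(\tau)\ge0,\qquad
L_j=\mathcal E(h_j)\exp\{\sqrt{v_j}\,\zeta_j-v_j/2\}.
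$$
The Gaussian factor has conditional mean one. On $\{\tau=T\}$ the variable
$\mathcal E(h_j)$ is the density of $\tilde\Pb^{(j)}$. So
$\Ex[\phi L_j]\ge\tilde\Ex^{(j)}[\phi\,\ind{\tau=T}]$, and \eqref{dom} follows from
\eqref{tv} and \eqref{stop}.

Now let $H=(1+h_j)^y(1+h_k)^z-1$. With an absolute constant in the remainder,
$$
H-yh_j-zh_k=\frac{y(y-1)}2h_j^2+\frac{z(z-1)}2h_k^2+yz\,h_jh_k
+O\big(|h_j|^3+|h_k|^3\big).
$$
This is Taylor's formula if $|h_j|,|h_k|\le1$, and otherwise it follows from
$y,z\le3/2$. Moreover,
$$
\mathcal E(h_j)^y\,\mathcal E(h_k)^z=\mathcal E(H)
\exp\Big\{\mu\int_0^\tau(H-yh_j-zh_k)\dd t\Big\}.
$$
We integrate over $\zeta_j,\zeta_k$ and use $A_{jj}(\tau)+v_j=w^2$,
$|A_{jk}(\tau)|\le\eta$ and $R(\tau)\le\eta$. The result is
$$
\Ex[L_j^yL_k^z\mid X]=\mathcal E(H)
\exp\Big\{\frac{w^2}2\big[y(y-1)+z(z-1)\big]+O(\eta)\Big\},
$$
with a deterministic bound on the remainder. Taking expectations gives
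\eqref{mgf}, and the lemma is proved.

\medskip
We return to the theorem. It suffices to consider sequences $\rho$ and
$g\in\mathscr G_{\rho,N}$ along which $r=\rho\sqrt{T/N}\to r_0\in[0,\infty]$. Note
that $\rho/N=r/\sqrt{NT}$.

By Lemma~\ref{Lb} and $X_T/(\mu T)\to1$, the threshold of $\hat\phi_T$ divided by
$\mu\sqrt{NT}$ tends to $z_\varepsilon$ in probability. If $r_0<\infty$, the normal
limit in Lemma~\ref{La} gives power at least $\Phi(r_0-z_\varepsilon)-o(1)$. If
$r_0=\infty$, then $\Ex\Delta_N\ge r-o(1)$ and $\Var\Delta_N=o(r^2)$, so the power
tends to one.

For the opposite bound let $r_0<\infty$ and apply Lemma~\ref{Lc} in case (A). By
\eqref{mgf}, $\ln L_1\Rightarrow\mathcal N(-r_0^2/2,r_0^2)$ and $L_1$ is uniformly
integrable. With $q=\exp\{r_0z_\varepsilon-r_0^2/2\}$, every $\phi\in\Ke$ satisfies
$$
\Ex[\phi L_1]\le q\varepsilon+\Ex(L_1-q)_+\longrightarrow\Phi(r_0-z_\varepsilon).
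$$
Together with \eqref{dom}, this proves the theorem.

\medskip\noindent{\it Remark 2.} A change of time unit shows that the maximin power
depends only on $(\mu T,\mu N,\rho)$. So Theorem~\ref{T2} also holds when $\mu$
varies and tends to a positive limit. This covers the alternatives of Dachian and
Kutoyants, where $N$ is fixed, $\rho=r/\sqrt T$ and $\mu=S_*/(1-\rho)$.

\section{Alternative with unknown memory}

Let $M=M_T\to\infty$ with $M\le\sqrt T$. For real $x$ put
$$
d_T(N,x)=\sqrt{\frac NT}\,\Big(\sqrt{2\ln\ln\frac TN}+x\Big).
$$
Let $\mathscr A_T(x)$ be the union of the sets $\mathscr G_{\rho,N}$ over
$1\le N\le T/M$ and $d_T(N,x)\le\rho\le\bar\rho$. The problem is now
\begin{align*}
\mathscr H_0&:\quad\text{Poisson process of some intensity }\nu>0,\\
\mathscr H_1&:\quad\Pb_{\mu,g},\quad g\in\mathscr A_T(x).
\end{align*}

For $k\ge3$ put
$$
y_k=\frac k{\ln k},\qquad N(k)=Te^{-y_k},\qquad u_k=\sqrt{2\ln k+4\ln\ln k},
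$$
and let $I_T=\{k\ge3:\ 1\le N(k)\le eT/M\}$. Consider the event
$$
\mathcal R=\big\{Q_{N(k)}>u_k\,s_{N(k)}(X_T)\text{ for some }k\in I_T\big\}.
$$
Its conditional probability $\alpha_T(n)=\Pb_\nu\{\mathcal R\mid X_T=n\}$ does not
depend on $\nu$. If $\alpha=\alpha_T(X_T)\le\varepsilon$, let $\phi_T^*=1$ on
$\mathcal R$ and $\phi_T^*=(\varepsilon-\alpha)/(1-\alpha)$ outside $\mathcal R$.
Otherwise let $\phi_T^*=\varepsilon$. This test has exact size $\varepsilon$ and
does not use $\mu$, $\bar\rho$ or $x$.

\begin{theorem}\label{T3}
Fix $\mu>0$ and $\bar\rho\in(0,1)$, and let $M\to\infty$ with $M\le\sqrt T$. For
every real $x$,
\begin{align*}
\lim_{T\to\infty}\ \sup_{\phi\in\Ke}\ \inf_{g\in\mathscr A_T(x)}\Ex_{\mu,g}\,\phi
&=\lim_{T\to\infty}\ \inf_{g\in\mathscr A_T(x)}\Ex_{\mu,g}\,\phi_T^*\\
&=\varepsilon+(1-\varepsilon)\,\Phi(x).
\end{align*}
Moreover, let $x_T\to\infty$. The power of $\phi_T^*$ tends to one uniformly over
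all kernels, of any support, such that $\rho\le\bar\rho$ and $G(N)\ge d_T(N,x_T)$
for some $N\in[1,T/M]$.
\end{theorem}

\Proof {\sl Power of $\phi_T^*$.} We have $\min I_T\to\infty$ and
$\max I_T\le\ln^2T$ for large $T$. By Lemma~\ref{Lb}, uniformly in $n\ge\mu T/2$,
$$
\alpha_T(n)\le\sum_{k\in I_T}\Big(\frac1{k\ln^2k}+Ce^{-y_k/5}+CT^{-1/5}\Big)
\longrightarrow0 .
$$
Hence, uniformly over the kernels with $\rho\le\bar\rho$,
$$
\Ex_{\mu,g}\,\phi_T^*=\varepsilon+(1-\varepsilon)\,\Pb_{\mu,g}(\mathcal R)+o(1).
$$

Take any sequence $g\in\mathscr A_T(x)$, with its memory $N$. Choose $k$ such that
$y_k\le\ln(T/N)<y_{k+1}$. Since $y_{k+1}-y_k\le1/\ln k$, we have
$N\le N(k)\le Ne^{1/\ln k}$, and so $k\in I_T$. Also
$\sqrt{2\ln\ln(T/N)}=u_k+o(1)$. Lemma~\ref{La} gives
\begin{equation}\label{mean}
\Ex\Delta_{N(k)}\ge e^{-1/(2\ln k)}\sqrt{T/N}\;G(N)-o(1)\ge u_k+x-o(1).
\end{equation}
On the scale of $\Delta_{N(k)}$, the threshold in $\mathcal R$ is
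$$
\frac{u_k\,s_{N(k)}(X_T)}{\mu\sqrt{N(k)T}}
=u_k\big(1+O(e^{-y_k})+O_P(T^{-1/2})\big)=u_k+o_P(1).
$$

Passing to a subsequence, we may suppose that $\rho$ converges. If $\rho\to0$, the
normal limit in Lemma~\ref{La} gives $\Pb_{\mu,g}(\mathcal R)\ge\Phi(x)-o(1)$.
Otherwise $\Ex\Delta_{N(k)}\ge\rho e^{y_k/2}-o(1)$, so
$\Ex\Delta_{N(k)}-u_k\to\infty$. The variance is bounded, and hence
$\Pb_{\mu,g}(\mathcal R)\to1$.

In the last assertion of the theorem, the first inequality in \eqref{mean} still
holds. It again gives $\Ex\Delta_{N(k)}-u_k\to\infty$ with bounded variance, and
the assertion follows.

\medskip
{\sl Bound for an arbitrary test.} Apply Lemma~\ref{Lc} in case (B) with
$r=\sqrt{2\ln\ln T}+x$. For large $T$ all $J$ kernels belong to $\mathscr A_T(x)$,
and
$$
w=\sqrt{2\ln J}+x+o(1).
$$
Put $W_j=(\ln L_j-w^2/2)/w$. Taking $y=1+\theta/w$, with $z=0$ or $z=1+\theta'/w$,
in \eqref{mgf} gives, for fixed $\theta,\theta'$ and uniformly in $j\ne k$,
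$$
\Ex\big[L_je^{\theta W_j}\big]\to e^{\theta^2/2},\qquad
\Ex\big[L_jL_ke^{\theta W_j+\theta'W_k}\big]\to e^{(\theta^2+\theta'^2)/2}.
$$
Thus $W_j$ is asymptotically standard normal under the weight $L_j$. Under the
weight $L_jL_k$, the variables $W_j,W_k$ are asymptotically independent and
standard normal.

Fix $x'>x$, and let $q=\Phi(-x')$ and $L_j'=L_j\ind{W_j\le-x'}$. Then
$\Ex L_j'\to q$ and $\Ex[L_j'L_k']\to q^2$, uniformly in $j\ne k$. For the diagonal
terms,
$$
\Ex (L_j')^2\le e^{w^2/2-x'w}\le e^{(w-x')^2/2}=o(J).
$$
Therefore $J^{-1}\sum_jL_j'\to q$ in mean square. By \eqref{dom}, uniformly in
$\phi\in\Ke$,
\begin{align*}
\min_j\Ex^{(j)}\phi&\le\Ex\Big[\phi\,\frac1J\sum_jL_j'\Big]
+\frac1J\sum_j\Ex(L_j-L_j')+o(1)\\
&\le\varepsilon q+1-q+o(1).
\end{align*}
The right side tends to $\varepsilon+(1-\varepsilon)\Phi(x')$. Letting
$x'\downarrow x$ completes the proof.

\section{Discussions}

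The bounds on arbitrary tests in Theorems~\ref{T2} and~\ref{T3} use the level
constraint only at $\nu=\mu$. In those regimes, knowing the mean rate of the
observed process therefore brings no gain. The memory-free power of Dachian and
Kutoyants (2006) comes from knowing the {\sl baseline}, which makes any excess of
the mean rate evidence of excitation.

Theorem~\ref{T1} locates the threshold $N=T$ exactly. It does not give the limit of
$B_T(\rho,\kappa T)$, and we do not know whether the linear bound in (i) has the
right order as $\kappa\uparrow1$. Theorems~\ref{T2} and~\ref{T3} do not cover
$\rho\to1$. Inhibitory kernels are also left open, since our tests rely on the
positivity of $g$.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baddeley, A., Rubak, E. and M{\o}ller, J. (2011). Score, pseudo-score and
residual diagnostics for spatial point process models. {\it Statist. Sci.}
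{\bf 26}, 613--646.
\item Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes
processes. {\it Ann. Probab.} {\bf 24}, 1563--1588.
\item Dachian, S. and Kutoyants, Yu. A. (2006). Hypotheses testing: Poisson versus
self-exciting. {\it Scand. J. Statist.} {\bf 33}, 391--408. arXiv:0903.4636.
\item Davies, R. B. (1977). Testing the hypothesis that a point process is Poisson.
{\it Adv. Appl. Probab.} {\bf 9}, 724--746.
\item Daw, A. and Pender, J. (2022). An ephemerally self-exciting point process.
{\it Adv. Appl. Probab.} {\bf 54}. arXiv:1811.04282.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative
hypotheses. {\it Ann. Statist.} {\bf 29}, 124--152.
\item Feller, W. (1943). On a general class of ``contagious'' distributions.
{\it Ann. Math. Statist.} {\bf 14}, 389--400.
\item Hall, P. (1984). Central limit theorem for integrated square error of
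multivariate nonparametric density estimators. {\it J. Multivariate Anal.}
{\bf 14}, 1--16.
\item Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting
point processes. {\it Biometrika} {\bf 58}, 83--90.
\item Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a
self-exciting process. {\it J. Appl. Probab.} {\bf 11}, 493--503.
\item Herrera-Mar\'{\i}n, M. (2026). Minimax and adaptive inference for branching
ratios under long memory. arXiv:2609.38267.
\item Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a
certain class of martingales. {\it Ann. Math. Statist.} {\bf 41}, 2161--2165.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer.
\item Kelly, F. P. (1979). {\it Reversibility and Stochastic Networks}. Wiley.
\item Kling, J. C. F. and Vetter, M. (2024). On goodness-of-fit testing for
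self-exciting point processes. arXiv:2407.09130.
\item Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}.
Cambridge University Press.
\item Liptser, R. S. and Shiryaev, A. N. (2001). {\it Statistics of Random
Processes II}, 2nd ed. Springer.
\item Lotz, A. (2024). A sparsity test for multivariate Hawkes processes.
arXiv:2405.08640.
\item Petrillo, G. (2026). When is a Hawkes process a Cox process?
arXiv:2612.26908.
\item Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets.
{\it Ann. Statist.} {\bf 24}, 2477--2498.
\end{list}
\end{small}

\end{document}
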